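\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Worst-Case Complexity of State-Constrained Zero-Sum Games with Lipschitz Data:\\ The Leading Exponents $n$, $3n/2$, and $2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an additive constant in the exponent, the cost of solving the Hamilton-Jacobi (HJ) equations of state-constrained zero-sum games whose cost is maximized or minimized over time.
The state dimension $n$ and the horizon are fixed, the data are bounded and Lipschitz, and an algorithm learns the game by evaluating its data and Hamiltonians.
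Computing the augmented value function at one point to accuracy $\eps$ costs between $C^{-1}\eps^{-\kappa n}$ and $C\eps^{-\kappa n-7}$ in the worst case.
Here $\kappa=1$ for optimal control, $\kappa=3/2$ when the two players act additively and the Hamiltonian of each can be evaluated, and $\kappa=2$ for general games.
The lower bounds hold for all adaptive randomized algorithms.
The upper bounds come from two deterministic methods that need no smoothness or controllability.
One of them is a monotone scheme of order $2/3$ for additive games, where the classical order is $1/2$. For these games it also yields a sampled feedback with loss $O(\eps)$.
\end{abstract}

\section{Introduction}

In a state-constrained zero-sum game, player A tries to keep a cost low and the state admissible, and player B tries to defeat either aim.
Lee and Tomlin \cite{LT} treat two classes of such games, in which the accumulated cost is maximized or minimized over the terminal time.
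Using the auxiliary variable of \cite{ABZ}, they characterize both classes by Hamilton-Jacobi (HJ) equations and solve these on a grid.
They close by noting that the grid is impractical beyond four or five dimensions, and they propose Lax--Hopf theory and reinforcement learning as remedies.
This paper asks how much any method can save when the data are only assumed to be Lipschitz.

The previous work can be divided into 1) algorithms and 2) lower bounds.
For monotone schemes with mesh size $h$, the general error estimate is $O(h^{1/2})$ \cite{CL,Sou}, also under state constraints \cite{BFZ}.
Accuracy $\eps$ in dimension $n$ then costs $\eps^{-2n-O(1)}$, roughly the square of the size of a table of the solution.
Better rates are known for one player under semiconcavity assumptions \cite{CDI}.
Lax--Hopf methods avoid the grid under convexity assumptions \cite{DO,LT2}, and neural methods \cite{BT,FSTB} avoid it without a worst-case guarantee of efficiency.
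For lower bounds, $\eps^{-n}$ evaluations are needed merely to minimize a Lipschitz function \cite{NY}.
For discrete time, \cite{CT} gives lower bounds for stochastic control, and \cite{One} studies a discounted Bellman equation at one state.
To our knowledge, the gap between $n$ and $2n$ has remained open for differential games, and even for continuous-time optimal control with Lipschitz data.

This paper closes the gap up to an additive constant.
The answer depends on how the players interact.

\subsection{Contribution}

For both classes of games in \cite{LT}, with fixed $n$, a fixed horizon, and bounded Lipschitz data accessed by evaluation, this paper proves the following worst-case bounds on the cost of one value. The upper bounds omit logarithmic factors.
\begin{center}
\begin{tabular}{lcc}
\hline
Setting & Every algorithm needs & This paper achieves\\
\hline
optimal control & $\eps^{-n}$ & $\eps^{-n-13/2}$\\
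separated game, $f=f_A+f_B$, $L=L_A+L_B$ & $\eps^{-3n/2}$ & $\eps^{-3n/2-7/2}$\\
general game & $\eps^{-2n}$ & $\eps^{-2n-6}$\\
\hline
\end{tabular}
\end{center}
The first lower bound is the classical one, and the last upper bound has the classical leading exponent. The other four entries are the contribution.
For general games, no algorithm in this model improves on the leading exponent of the Lax--Friedrichs scheme.
For separated games, which include control-affine games, and for optimal control, that exponent is not optimal.

Several tools come from elsewhere.
The hard general games use the max-min representation of Hamiltonians in \cite{ES}, and the additional factor $\eps^{-n/2}$ for separated games reflects the metric entropy of convex functions \cite{Bro}.
Letting the players take turns goes back to Pontryagin \cite{Pon}; see \cite{DI} for error estimates in nonlinear games.
We also use quadratic regularization \cite{LL}, the quadratic kernels of max-plus methods \cite{AGL}, and the encoding of min-plus products in exponents \cite{Yuv}.
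The method for optimal control discretizes the convex dual problem of \cite{Vin}, and its analysis mollifies subsolutions as in \cite{Kry}.
The feedback is a variant of extremal shift \cite{KS}.

\subsection{Organization}

Section \ref{sec:problem} formulates the problems and states the main theorem.
Section \ref{sec:lower} constructs the hard games.
Sections \ref{sec:games} and \ref{sec:control} give the algorithms for games and for optimal control.
Section \ref{sec:feedback} derives a control signal, Section \ref{sec:example} treats an example, and Section \ref{sec:conclusion} concludes.
The Appendices contain the proofs.

\section{Two Classes of Games in Three Settings}
\label{sec:problem}

\subsection{Problem formulation}

Consider the system
\begin{align*}
\dot{\mathrm x}(s)=f(s,\mathrm x(s),\alpha(s),\beta(s)),\quad s\in[t,1],\qquad \mathrm x(t)=x\in\R^n,
\end{align*}
with measurable control signals $\alpha(s)\in A$ and $\beta(s)\in B$.
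Let $L$ be the stage cost, $g$ the terminal cost, and $c\le0$ the state constraint.
For an auxiliary variable $z\in\R$ and a terminal time $\tau\in[t,1]$, put
\begin{align*}
J(\tau)\coloneqq\max\Big\{\max_{s\in[t,\tau]}c(s,\mathrm x(s)),\ \int_t^\tau L(s,\mathrm x(s),\alpha(s),\beta(s))\,ds+g(\tau,\mathrm x(\tau))-z\Big\}.
\end{align*}
Below, $\gamma$ and $\delta$ range over the non-anticipative strategies of players A and B. The plays are $(\alpha,\delta[\alpha])$ and $(\gamma[\beta],\beta)$.

\begin{problem}\label{prob:1}
Compute $V_1^+(t,x,z)\coloneqq\sup_\delta\inf_\alpha\max_\tau J(\tau)$ or $V_1^-(t,x,z)\coloneqq\inf_\gamma\sup_\beta\max_\tau J(\tau)$.
\end{problem}
\begin{problem}\label{prob:2}
Compute $V_2^+(t,x,z)\coloneqq\sup_\delta\inf_\alpha\min_\tau J(\tau)$ or $V_2^-(t,x,z)\coloneqq\inf_\gamma\sup_\beta\min_\tau J(\tau)$.
\end{problem}

These are the augmented value functions of \cite{LT}. Fix $n\ge1$ and $K\ge2$.

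\begin{assumption}[Bounded Lipschitz data]\label{ass}
The sets $A$ and $B$ are compact. The functions $f,L,g,c$ are continuous, bounded by $K$, and $K$-Lipschitz in $(t,x)$.
\end{assumption}

Write $y=(x,z)\in\R^N$ with $N=n+1$, the costate as $P=(p,q)$, and the velocity of $y$ as $F=(f,-L)$.
The Hamiltonians of $V_i^+$ and $V_i^-$ are
\begin{align*}
\bar H^+\coloneqq\max_{a\in A}\min_{b\in B}(-P\cdot F),\qquad \bar H^-\coloneqq\min_{b\in B}\max_{a\in A}(-P\cdot F).
\end{align*}
We consider three settings and attach a number $\kappa$ to each.
\begin{enumerate}
\item \emph{Optimal control} ($\kappa=1$): $F$ does not depend on $b$.
\item \emph{Separated games} ($\kappa=3/2$): $F=F_A(t,x,a)+F_B(t,x,b)$, and the dynamics and stage cost of each summand also satisfy Assumption \ref{ass}. Then
\begin{align}\label{eq:sep}
\bar H^\pm=H_A-H_B,\qquad H_A\coloneqq\max_{a\in A}(-P\cdot F_A),\qquad H_B\coloneqq\max_{b\in B}P\cdot F_B .
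\end{align}
\item \emph{General games} ($\kappa=2$): there is no further condition.
\end{enumerate}

A \emph{query} evaluates $f$, $L$, $g$, $c$, or the Hamiltonian of the required value at one point.
In the separated setting, it may also evaluate $F_A$, $F_B$, $H_A$, or $H_B$.
The \emph{cost} of an algorithm is its number of queries plus its number of elementary operations on real numbers.
Throughout, $\eps$ is sufficiently small, and $C$ denotes positive constants that depend only on $n$ and $K$. The notation $\tilde O$ hides such constants and powers of $\log(1/\eps)$.

\subsection{Main theorem}

\begin{theorem}[Complexity of Problems \ref{prob:1} and \ref{prob:2}]\label{thm:main}
Fix one of the three settings and one of the four functions $V=V_i^\pm$.
Consider the task of computing $V(0,x,z)$ within $\eps$, for given $|x|\le1$ and $|z|\le2K+1$, for all games in that setting that satisfy Assumption \ref{ass}.
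\begin{enumerate}
\item Every adaptive randomized algorithm with success probability at least $2/3$ makes at least $C^{-1}\eps^{-\kappa n}$ queries, in expectation, on some game.
\item A deterministic algorithm solves the task at cost at most $C\eps^{-\kappa n-7}$.
\end{enumerate}
\end{theorem}
\textbf{Proof.} Part 1 is Theorem \ref{thm:lower}. Part 2 follows from Theorems \ref{thm:scheme} and \ref{thm:control}, applied with a small multiple of $\eps$. \qed

\begin{remark}[The state-constrained value]
Let $\vartheta^\eta$ be the value at $(0,x)$ of the corresponding game with cost $\int L+g$ and hard constraint $c\le\eta$.
By the definitions, $V(0,x,z)<\eta$ implies $\vartheta^\eta\le z+\eta$, and $V(0,x,z)>-\eta$ implies $\vartheta^{-\eta}\ge z-\eta$.
Bisection in $z$, with $O(\log(1/\eps))$ calls to the algorithm, therefore gives $\hat\vartheta\in\R\cup\{\infty\}$ with
$\vartheta^{2\eps}-2\eps\le\hat\vartheta\le\vartheta^{-2\eps}+3\eps$.
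These implications avoid the exact zero level of $V$, whose interpretation needs further hypotheses \cite{HMFTH}. In particular, the convexity of the velocity sets assumed in \cite{LT} is not needed here.
\end{remark}

\subsection{A common form of the HJ equations}
\label{sec:common}

For the algorithms, regard $y$ as the state of a game with velocity $F$, no stage cost, and terminal cost $g-z$.
Compose all its data with a 1-Lipschitz map of $\R^N$ that has an integer period in each coordinate and is the identity on $[-4K,4K]^N$.
The data become periodic, the setting is preserved, and the trajectories relevant to Theorem \ref{thm:main} do not change.

From here on, except in Section \ref{sec:lower} and Appendix \ref{app:lower}, $t$ denotes the \emph{remaining} time.
Let $u(t,y)$ and $H(t,y,P)$ be the value and the Hamiltonian of the periodic game. In terms of its data, define two obstacles:
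\begin{align*}
\text{Problem \ref{prob:1}:}\quad \ell\coloneqq\max\{c,g-z\},\ \ m\coloneqq+\infty;\qquad
\text{Problem \ref{prob:2}:}\quad \ell\coloneqq c,\ \ m\coloneqq\max\{c,g-z\}.
\end{align*}
Then $\ell\le u\le m$. The initial value $u_0=u(0,\cdot)$ is $\ell(0,\cdot)$ in Problem \ref{prob:1} and $m(0,\cdot)$ in Problem \ref{prob:2}.

By Gronwall's inequality and dynamic programming, there is $R=R(n,K)\ge1$ such that $u$, $\ell$, and $m$ (when finite) are bounded by $R$ and $R$-Lipschitz in $(t,y)$.
We choose $R$ so that $H$ is also $R$-Lipschitz in $P$ and $R|P|$-Lipschitz in $(t,y)$. Note that $H(t,y,0)=0$.
The HJ equations of \cite[Theorems 1 and 3]{LT} and \cite{FCTS} state that, in the viscosity sense on $(0,1)\times\R^N$,
\begin{align}\label{eq:HJ}
u_t+H(t,y,Du)\le0\ \text{ where }u>\ell,\qquad u_t+H(t,y,Du)\ge0\ \text{ where }u<m .
\end{align}
Their derivation by dynamic programming does not use convexity of the velocity sets.

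\section{Lower Bounds for Problems \ref{prob:1} and \ref{prob:2}}
\label{sec:lower}

The idea is to hide a perturbation of size $r$ near one pair of a state $x_0$ and a costate $p_0$.
The terminal cost consists of concave caps of width $r$, so that every small costate is a gradient near every state.
The two players can cancel each other, which lets the perturbation act for a time of order one.

Let $A=B$ be the closed unit ball of $\R^n$.
Fix Lipschitz functions $\chi_1,\chi_2,\chi_3\ge0$, supported in the successive thirds of $[0,1]$, with values and slopes at most $1/4$ and with a common integral $\theta>0$.
Fix $\mu\in(0,1]$ and a smooth function $\zeta$, supported in the unit ball, such that $|D\zeta|\le1$ and $\zeta(x)=-\mu|x|^2/2$ for $|x|\le1/2$.
For small $r>0$, define
\begin{align}\label{eq:hard}
g_r(x)\coloneqq\sum_{x'\in4r\Z^n}r\,\zeta\Big(\frac{x-x'}r\Big),\qquad
f\coloneqq\chi_1(t)a+\chi_3(t)f^\circ,\qquad
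L\coloneqq-\frac{\chi_2(t)}\theta g_r(x)+\chi_3(t)L^\circ,
\end{align}
where
\begin{align*}
\text{general:}\quad&f^\circ=a,&&L^\circ=-a\cdot b-\psi,&&\psi=(r-|x-x_0|-|b-p_0|)_+,\\
\text{separated:}\quad&f^\circ=b-a,&&L^\circ=\tfrac12(|a|^2-|b|^2)-\psi,&&\psi=(r-|x-x_0|-|a-p_0|^2)_+ .
\end{align*}
Here $x_0\in4r\Z^n$ with $|x_0|\le\theta/2$, and $|p_0|\le\mu/4$.
We take $p_0\in4r\Z^n$ in the general setting and $p_0\in8\sqrt r\,\Z^n$ in the separated setting.
Each pair $(x_0,p_0)$ defines a \emph{perturbed game}, so there are at least $C^{-1}r^{-\kappa n}$ of them.
The \emph{reference game} has $\psi=0$.

\begin{lemma}[Hidden perturbations]\label{lem:hard}
Consider the cost $\int_0^1L\,ds+g_r(\mathrm x(1))$ with $\mathrm x(0)=0$, where player A uses strategies.
The reference game has value $0$, and each perturbed game has value at most $-\min\{\theta/2,\mu/32\}\,r$.
The answer to any one query differs from the reference answer for at most one perturbed game.
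\end{lemma}
\textbf{Proof.} See Appendix \ref{app:lower}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Part 1 of Theorem \ref{thm:main} holds, already for $(x,z)=(0,0)$ and $c\equiv-1$.
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:lower}.

\begin{remark}
The hard games satisfy the convexity assumption of \cite{LT}.
Appending a clock to the state makes them time-invariant, so the bound $C^{-1}\eps^{-\kappa(n-1)}$ holds for time-invariant games with $n\ge2$.
The theorem also limits high-order schemes. Suppose that a method has cost $h^{-n-O(1)}$ and error $O(h^\omega)$ uniformly over one setting, where $O(1)$ and $\omega$ do not depend on $n$. Letting $n\to\infty$ gives $\omega\le1/\kappa$.
\end{remark}

\section{Numerical Computation for Games}
\label{sec:games}

The scheme lets the players alternate on a lattice.
We add the same quadratic term to the Hamiltonian of each player.
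This leaves $H$ unchanged, but it makes the error of rounding a velocity to the lattice quadratic instead of linear.

For a separated game, let $\Lambda\coloneqq1$, and take $H_A,H_B$ from \eqref{eq:sep}.
For a general game, let $\Lambda\coloneqq1/\eps$ and
\begin{align*}
H_B\coloneqq\tfrac\Lambda2|P|^2,\qquad H_A\coloneqq\tfrac\Lambda2|P|^2+\max_{Q\in\eps\Z^N}\big\{H(t,y,Q)-\tfrac\Lambda2|P-Q|^2\big\}.
\end{align*}
The maximizers lie within $C\eps$ of $P$, so one value of $H_A$ takes at most $C$ queries. Also, $H_A$ is a maximum of affine functions of $P$.
Thus, in both settings, $H_A$ and $H_B$ are convex in $P$ and $C(1+|P|)$-Lipschitz in $(t,y)$, and
\begin{align}\label{eq:split}
|H-H_A+H_B|\le C\eps,\qquad -C(1+|P|)\le H_A,\,H_B\le C\Lambda(1+|P|^2).
\end{align}

For $X\in\{A,B\}$, define the kernel
\begin{align}\label{eq:kernel}
k_X(t,y,v)\coloneqq\max_{P\in\R^N}\big\{P\cdot v-H_X(t,y,P)-\tfrac\Lambda2|P|^2\big\}.
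\end{align}
It is the conjugate of a $\Lambda$-strongly convex function. Hence it is convex and $C^1$ in $v$, and $k_X-|v|^2/(2\Lambda)$ is concave.
By \eqref{eq:split}, $k_X(v)\ge(R+1)|v|-C\Lambda$ and $k_X(0)\le C$. So there is $C_0$ such that
\begin{align}\label{eq:C0}
k_X(v)-k_X(0)\le R|v|\quad\Longrightarrow\quad|v|\le C_0\Lambda .
\end{align}

Let $1/\eps$ be a power of 4, and put $C_1\coloneqq C_0+\sqrt N+2K+2R+2$. Choose the time step, mesh size, and stencil as
\begin{align*}
\Delta\coloneqq\eps/\Lambda,\qquad h\coloneqq\Delta\sqrt{\eps\Lambda},\qquad \mathcal V\coloneqq\big\{v\in\sqrt{\eps\Lambda}\,\Z^N:\ |v|\le C_1\Lambda\big\}.
\end{align*}
Thus $h=\eps^{3/2}$ for separated games, and $h=\eps^2$ for general games.
For $|v|\le C_1\Lambda$, comparison with $P=0$ shows that the maximizer in \eqref{eq:kernel} has $|P|\le C$. Therefore
\begin{align}\label{eq:kLip}
|k_X|\le C\Lambda\quad\text{and}\quad k_X\text{ is $C$-Lipschitz in }(t,y),\qquad\text{for }|v|\le C_1\Lambda .
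\end{align}
With $t_j\coloneqq j\Delta$, define
\begin{align*}
(I_jW)(y)&\coloneqq\min_{v\in\mathcal V}\{W(y-\Delta v)+\Delta k_A(t_j,y,v)\},\\
(S_jW)(y)&\coloneqq\max_{w\in\mathcal V}\{W(y+\Delta w)-\Delta k_B(t_j,y,w)\}.
\end{align*}
Both operators are monotone and commute with the addition of constants. The scheme on the periodic grid $h\Z^N$ is
\begin{align}\label{eq:scheme}
U^0\coloneqq u_0,\qquad U^{j+1}\coloneqq\max\big\{\ell(t_{j+1},\cdot),\ \min\{m(t_{j+1},\cdot),\ I_jS_jU^j\}\big\}.
\end{align}

The analysis uses the regularizations
\begin{align*}
u^\eps(t,y)\coloneqq\max_{y'}\Big\{u(t,y')-\frac{|y-y'|^2}{2\eps}\Big\},\qquad
u_\eps(t,y)\coloneqq\min_{y'}\Big\{u(t,y')+\frac{|y-y'|^2}{2\eps}\Big\}.
\end{align*}
They are $R$-Lipschitz and differ from $u$ by at most $R^2\eps/2$.

\begin{lemma}[One step]\label{lem:step}
There is a constant $C_2$ such that, for all $j$ and $y$:
\begin{enumerate}
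\item if $u(t_{j+1},y)>\ell(t_{j+1},y)+C_2\eps$, then $u^\eps(t_{j+1},y)\le(I_jS_ju^\eps(t_j,\cdot))(y)+C\Delta\eps$;
\item if $u(t_{j+1},y)<m(t_{j+1},y)-C_2\eps$, then $u_\eps(t_{j+1},y)\ge(S_jI_ju_\eps(t_j,\cdot))(y)-C\Delta\eps$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} See Appendix \ref{app:step}.

The two inequalities have opposite orders of play, and $IS$ and $SI$ may differ by order $\eps$ in a single step.
However, $(IS)^j=I(SI)^{j-1}S$, so this difference is paid only once.

\begin{theorem}[Error and cost for games]\label{thm:scheme}
Suppose Assumption \ref{ass} holds. For Problems \ref{prob:1} and \ref{prob:2}, the scheme \eqref{eq:scheme} satisfies $|U^j-u(t_j,\cdot)|\le C\eps$ at all nodes and all $t_j\le1$.
For separated games, this error is $O(h^{2/3})$.
All the values $U^j$ can be computed within $C\eps$ at cost $\tilde O(h^{-N}\Delta^{-2})$.
This cost is $\tilde O(\eps^{-(3n+7)/2})$ for separated games and $\tilde O(\eps^{-2n-6})$ for general games.
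\end{theorem}
\textbf{Proof.} See Appendix \ref{app:scheme}.

\section{Numerical Computation for Optimal Control}
\label{sec:control}

In the optimal control setting, $H$ is convex in $P$.
To decide whether the value exceeds a level $\lambda\in[-R,R]$, we search for a discrete subsolution that proves it.
This is a convex problem.
Its analysis does not need monotone differences, so we can use differences of high order on a mesh of size almost $\eps$.

Let $\nu\coloneqq4(n+4)$, let $1/\eps$ be a power of $2^\nu$, and in this section put $h\coloneqq\eps^{1+2/\nu}$.
Write $Y=(t,y)\in\R^{n+2}$, and let $\nabla$ be the gradient in $Y$.
Let $\nabla_h$ be its central difference approximation of order $\nu$ on $h\Z^{n+2}$.
It uses points within distance $\nu h\le\eps$, has norm at most $C/h$ on bounded functions, and satisfies
\begin{align}\label{eq:fd}
|\nabla_h\varphi-\nabla\varphi|\le Ch^\nu\sup|\nabla^{\nu+1}\varphi|=C\eps^{\nu+2}\sup|\nabla^{\nu+1}\varphi| .
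\end{align}

To compute $u(1,y_0)$, put $Y_0\coloneqq(1-3\eps,y_0)$.
The \emph{nodes} are the points $i=(t_i,y_i)\in h\Z^{n+2}$ with $\eps\le t_i\le1-\eps$, where $y_i$ is taken modulo the period. A node is
\begin{itemize}
\item \emph{active} if $2\eps\le t_i\le1-2\eps$ and $\ell(i)\le\lambda-R\eps$;
\item a \emph{target} if $m(i)\le\lambda-R\eps$, or if $t_i\le4\eps$ and $u_0(y_i)\le\lambda-5R\eps$;
\item \emph{initial} if $|i-Y_0|\le\eps$.
\end{itemize}
Given $M>0$, call a vector $(\phi_i)$ \emph{admissible} if $0\le\phi_i\le2R$ at all nodes, $\phi_i=0$ at the targets, and $\phi_i\ge M\eps$ at the initial nodes.
For $\eta>0$, define the convex sets
\begin{align*}
\mathcal K_i(\eta)\coloneqq\{(\pi,P)\in\R\times\R^N:\ |(\pi,P)|\le R,\ \ \pi+H(i,P)\le\eta\}.
\end{align*}
An \emph{$\eta$-certificate} is an admissible vector with $\dist((\nabla_h\phi)_i,\mathcal K_i(\eta))\le\eta$ at every active node.

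\begin{lemma}[Certificates]\label{lem:cert}
Consider the optimal control setting.
\begin{enumerate}
\item There is a constant $C_3$, independent of $M$, such that a $C_3\eps$-certificate exists whenever $u(Y_0)\ge\lambda+(M+R)\eps$.
\item For each constant $C_4$, there is a constant $M$ such that the existence of a $C_4\eps$-certificate implies $u(Y_0)\ge\lambda-C\eps$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} See Appendix \ref{app:cert}.

\begin{theorem}[Cost for optimal control]\label{thm:control}
Suppose Assumption \ref{ass} holds and $F$ does not depend on $b$.
For Problems \ref{prob:1} and \ref{prob:2}, the value $u(1,y_0)$ at one given point can be computed within $C\eps$ by a deterministic algorithm of cost $\tilde O(\eps^{-n-13/2})$.
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:control}.

The dynamics may be nonlinear here, and neither the costs nor the constraint need be convex in the state.

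\section{Control Signal for Separated Games}
\label{sec:feedback}

For a separated game, $\Delta=\eps$ and
\begin{align}\label{eq:dist}
k_A=\tfrac12\dist\big(v,-\conv F_A(t,y,A)\big)^2,\qquad k_B=\tfrac12\dist\big(w,\conv F_B(t,y,B)\big)^2 .
\end{align}
For a constant $\Gamma\ge1$, extend the solution of \eqref{eq:scheme} off the grid by
\begin{align*}
\Psi^j(y)\coloneqq\min_{\xi\in h\Z^N}\Big\{U^j(\xi)+\frac{|y-\xi|^2}{2\Gamma\eps}\Big\}.
\end{align*}
At remaining time $t_{j+1}$ and augmented state $y$, player A acts as follows.
\begin{enumerate}
\item Choose a minimizer $\xi$ for $\Psi^{j+1}(y)$. If $U^{j+1}(\xi)<(I_jS_jU^j)(\xi)$, stop, and use any control from then on. This can happen only in Problem \ref{prob:2}.
\item Otherwise, choose a minimizer $v$ in $(I_jS_jU^j)(\xi)$. Let $\bar v$ be its projection onto $-\conv F_A(t_j,\xi,A)$.
\item Write $-\bar v$ as a convex combination of at most $N+1$ velocities $F_A(t_j,\xi,a)$. Apply these actions during the next interval of length $\eps$, in the corresponding proportions.
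\end{enumerate}

\begin{theorem}[Sampled feedback]\label{thm:feedback}
Consider a separated game that satisfies Assumption \ref{ass}, started as in Theorem \ref{thm:main}.
For a sufficiently large $\Gamma=\Gamma(n,K)$, the outcome of this feedback in Problem $i$ is at most $V_i^\pm(0,x,z)+C\eps$ against every control signal of player B.
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:feedback}.

In particular, if $V_i^\pm(0,x,z)\le-C\eps$, the state constraint holds exactly up to the terminal time, and the cost is at most $z$.
For this scheme, the theorem thus gives the order of the safety margin that \cite{LT} recommends in practice.

\section{Example}
\label{sec:example}

The water system of \cite{LT} has the form
\begin{align*}
\dot{\mathrm x}_1=\beta-\varpi(\mathrm x_1)\alpha,\qquad \dot{\mathrm x}_2=\tfrac12\big(\varpi(\mathrm x_1)\alpha-\mathrm x_2\big),\qquad \alpha\in[0,1],\quad\beta\in[0,10],
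\end{align*}
with a Lipschitz outflow law $\varpi$.
After truncation of the data outside the reachable region, it is a separated game that satisfies Assumption \ref{ass}.
Since $L=0$, the variable $z$ is only a parameter. For each fixed $z$, Section \ref{sec:games} applies with $N=2$, and
\begin{align*}
k_A=\tfrac12\min_{a\in[0,1]}\big|v-\big(\varpi(x_1)a,\ \tfrac12(x_2-\varpi(x_1)a)\big)\big|^2,\qquad
k_B=\tfrac12\big(\dist(w_1,[0,10])^2+w_2^2\big).
\end{align*}
Theorem \ref{thm:scheme} gives accuracy $\eps$ with $O(\eps^{-3})$ nodes and $\tilde O(\eps^{-5})$ operations.
The classical estimate for the Lax--Friedrichs scheme calls for order $\eps^{-4}$ nodes and $\eps^{-6}$ operations.
This is a comparison of guarantees, not of measured running times.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For bounded Lipschitz data accessed by evaluation, this paper showed that both classes of state-constrained games have worst-case complexity $\eps^{-\kappa n-O(1)}$.
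The coefficient $\kappa$ is $1$ for optimal control, $3/2$ for separated games, and $2$ for general games.
A method that does better must use additional structure.

The constants depend on $n$, and the additive terms in the exponents have not been optimized.
Also, the hard games have $n$-dimensional action sets and stage costs that are nonlinear in the actions.
For control-affine games with a few inputs, Theorem \ref{thm:scheme} applies, but the lower bound $3n/2$ does not. Finding the exponent of that subclass is left open.

\appendix

\subsection{Proofs of Lemma \ref{lem:hard} and Theorem \ref{thm:lower}}
\label{app:lower}

\textbf{Proof of Lemma \ref{lem:hard}.}
(i) \emph{The reference value.}
If $\psi=0$ and $|p|\le1$, then $\max_b\min_a(p\cdot f^\circ+L^\circ)=0$.
Indeed, this expression is $\max_b(-|p-b|)$ in the general setting and $|p|^2/2-|p|^2/2$ in the separated setting.
Since $|Dg_r|\le1$, the function $W(t,x)=\theta^{-1}g_r(x)\int_0^t\chi_2\,ds$ is a bounded $C^1$ solution of
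\begin{align*}
W_t+\max_b\min_a(DW\cdot f+L)=0,\qquad W(1,\cdot)=g_r .
\end{align*}
The value is the unique bounded Lipschitz viscosity solution of this equation \cite{ES}. It is therefore $W(0,0)=0$.

(ii) \emph{The perturbed values.}
Let $x_*=x_0-rp_0/\mu$. Then $|x_*-x_0|\le r/4$, and
\begin{align}\label{eq:cap}
g_r(x)-g_r(x_*)=p_0\cdot(x-x_*)-\frac\mu{2r}|x-x_*|^2\qquad\text{for }|x-x_*|\le r/4 .
\end{align}
During the first third of the horizon, player A uses $a=x_*/\theta$ and reaches $x_*$ at no cost.
During the second third, the state rests and the cost is $-g_r(x_*)$.

During the last third, player A plays as follows until $|\mathrm x-x_*|$ first equals $r/4$.
In the general setting, $a=(b-p_0)/|b-p_0|$, with $a=0$ if $b=p_0$. This gives $p_0\cdot f^\circ+L^\circ=-|b-p_0|-\psi$.
In the separated setting, $a=p_0$, which gives $p_0\cdot f^\circ+L^\circ=-|b-p_0|^2/2-\psi$.
In both settings,
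\begin{align*}
p_0\cdot f^\circ+L^\circ\le-(r-|\mathrm x-x_0|)\le-r/2 .
\end{align*}
Let $s_*$ be the time at which the distance $r/4$ is reached, with $s_*=1$ if it is not reached.
After $s_*$, player A freezes the state, using $a=0$ in the general setting and $a=b$ in the separated setting. Then $f^\circ=0$ and $L^\circ\le0$.
This strategy is non-anticipative. By \eqref{eq:cap}, its total cost is at most
\begin{align*}
-\frac r2\int_0^{s_*}\chi_3\,ds-\frac\mu{2r}|\mathrm x(s_*)-x_*|^2\le-\min\Big\{\frac\theta2,\frac\mu{32}\Big\}r .
\end{align*}

(iii) \emph{The queries.}
The functions $\psi$ have disjoint supports, which settles the queries to the data.
A Hamiltonian query at $(t,x,p,q)$ can depend on $\psi$ only if $\chi_3(t)>0$, $q\ne0$, and $|x-x_0|<r$.
The last condition determines $x_0$, so it remains to determine $p_0$.
Put $\tilde p=-p/q$. Note that $\psi$ vanishes when its action variable lies on the unit sphere.

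In the general setting,
\begin{align*}
\bar H^-=\chi_3(t)|q|\min_{b\in B}\big\{|\tilde p-b|-\operatorname{sgn}(q)\,\psi(x,b)\big\}.
\end{align*}
Suppose $|\tilde p-p_0|\ge r$.
Given $b\in B$, let $b'$ be the last point of $B$ on the segment from $b$ to $\tilde p$.
Either $b'=\tilde p$ or $|b'|=1$, so $\psi(x,b')=0$.
Since $\psi$ is 1-Lipschitz in $b$, we get
$0\le\psi(x,b)\le|b-b'|\le|\tilde p-b|-\dist(\tilde p,B)$.
The minimum is therefore $\dist(\tilde p,B)$, as in the reference game.
At most one $p_0$ has $|\tilde p-p_0|<r$.

In the separated setting, $H_B$ does not depend on $\psi$, and
\begin{align*}
H_A=\chi_3(t)\max_{a\in A}\ q\big(\tfrac12|a-\tilde p|^2-\tfrac12|\tilde p|^2-\psi(x,a)\big).
\end{align*}
If $q>0$, the reference maximum is attained on the unit sphere, so $\psi\ge0$ does not change it.
If $q<0$, let $a_*$ be the projection of $\tilde p$ onto $A$. Then $|a-\tilde p|^2\ge|a_*-\tilde p|^2+|a-a_*|^2$ for $a\in A$.
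If $|a_*-p_0|\ge3\sqrt r$, then $|a-a_*|^2/2\ge2r>\psi$ wherever $\psi>0$, so the maximum is again unchanged.
At most one $p_0$ has $|a_*-p_0|<3\sqrt r$. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:lower}.}
(i) For optimal control, take $f=\chi_1(t)a$ and $L=0$.
The reference terminal cost is $0$, and the perturbed terminal costs are $-(r-|x-x_0|)_+$, with $x_0$ as before.
The values are $0$ and $-r$, there are at least $C^{-1}r^{-n}$ perturbed problems, and a query distinguishes at most one of them from the reference.

(ii) For upper values of games, exchange the players in \eqref{eq:hard} and change the signs of $L$ and $g_r$.
The new upper value is the negative of the old lower value. The new Hamiltonian is $\bar H^+(p,q)=-\bar H^-_{\rm old}(-p,q)$, and $H_A,H_B$ are exchanged with $p$ replaced by $-p$.
So the gap between the values and the statement on queries persist.

(iii) Let $\bar g(x)$ be the terminal cost in any of these families, and take a constant $K'\ge\sup(|L|+|f|)$.
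Use $g(t,x)=\bar g(x)+K'(t-1)$ for Problem \ref{prob:1}, and $g(t,x)=\bar g(x)-K'(t-1)$ for Problem \ref{prob:2}.
Along every trajectory, the accumulated cost is then monotone in $\tau$, and $\tau=1$ attains the required extremum.
Multiply $L$ and $g$ by a small constant, independent of $r$, so that Assumption \ref{ass} holds and all costs lie in $(-1,1)$.
With $c\equiv-1$, the value $V(0,0,0)$ is $0$ for the reference game and has modulus at least $r/C$ for each perturbed game.

(iv) Take $r=3C\eps$ with this constant $C$, so that no output is correct for both the reference game and a perturbed game.
Let $\mathsf Q$ be the expected number of queries on the reference game, and $\mathsf M$ the number of perturbed games.
Each query distinguishes at most one perturbed game.
Hence some perturbed game is distinguished, during the run on the reference game, with probability at most $\mathsf Q/\mathsf M$.
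Outside this event, the algorithm with the same random choices returns the same output on both games.
Success probability $2/3$ on both therefore requires $\mathsf Q/\mathsf M\ge1/3$.
Since $\mathsf M\ge C^{-1}\eps^{-\kappa n}$, the theorem follows. \qed

\subsection{Proof of Lemma \ref{lem:step}}
\label{app:step}

\textbf{Proof.}
We prove part 1. Until step (iii), the functions $H_A,H_B,k_A,k_B$ are evaluated at the fixed point $(t_j,y)$.

(i) \emph{A test function.}
Fix $v\in\mathcal V$, and let $y'$ attain the maximum in $u^\eps(t_{j+1},y)$. Then $|y'-y|\le2R\eps$.
For $(s,\xi)\in[t_j,t_{j+1})\times\R^N$, put
\begin{align*}
\sigma=t_{j+1}-s,\qquad w=v+\frac{\xi-y'}\sigma,\qquad \varphi(s,\xi)=\sigma\big(k_B(w)-k_A(v)-C'\eps\big),
\end{align*}
where $C'$ is chosen below. This function is $C^1$, and $D\varphi=P\coloneqq Dk_B(w)$.
Fenchel's equality for $k_B$ and Fenchel's inequality for $k_A$ give
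\begin{align}\label{eq:phis}
\varphi_s=\big(P\cdot w-k_B(w)\big)+\big(k_A(v)-P\cdot v\big)+C'\eps\ \ge\ H_B(P)-H_A(P)+C'\eps .
\end{align}
Here the two terms $\Lambda|P|^2/2$ have cancelled.

For $\eta>0$, consider $u-\varphi-\eta/\sigma$.
For each $s$, a maximizer in $\xi$ exists. Comparison with $w=0$ and \eqref{eq:C0} show that it has $|w|\le C_0\Lambda$.
Because of the term $\eta/\sigma$, the maximum over $(s,\xi)$ is attained too.
At that point, $|\xi-y'|\le\Delta(C_0+C_1)\Lambda\le C\eps$. Also $|P|\le R$, since $u$ is $R$-Lipschitz.
If $C_2$ is large, then $u>\ell$ there.

Suppose $s>t_j$. Then \eqref{eq:HJ} gives $\eta/\sigma^2+\varphi_s+H(s,\xi,P)\le0$.
But \eqref{eq:phis}, \eqref{eq:split}, and the Lipschitz continuity of $H$ give $\varphi_s+H(s,\xi,P)\ge(C'-C)\eps$.
This is a contradiction for $C'\ge C$. Hence the maximum is attained at $s=t_j$.
Compare it with the value at $(s,y')$, let $\eta\to0$, and then let $s\to t_{j+1}$. We obtain
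\begin{align*}
u(t_{j+1},y')\le\max_{w\in\R^N}\big\{u(t_j,y'+\Delta(w-v))-\Delta k_B(w)\big\}+\Delta k_A(v)+C'\Delta\eps .
\end{align*}

(ii) \emph{Rounding to the stencil.}
Subtract $|y'-y|^2/(2\eps)$ from both sides. By the definition of $u^\eps$,
\begin{align*}
u^\eps(t_{j+1},y)\le\max_{w\in\R^N}\Theta(w)+\Delta k_A(v)+C'\Delta\eps,\qquad
\Theta(w)\coloneqq u^\eps(t_j,y+\Delta(w-v))-\Delta k_B(w).
\end{align*}
The functions $u^\eps(t_j,\cdot)+|\cdot|^2/(2\eps)$ and $|\cdot|^2/(2\Lambda)-k_B$ are convex, and $\Delta^2/\eps=\Delta/\Lambda$.
Hence $\Theta(w)+(\Delta/\Lambda)|w|^2$ is convex.
A semiconvex function is differentiable, with zero gradient, at a maximizer $w_*$. It follows that
\begin{align*}
\Theta(w)\ge\Theta(w_*)-(\Delta/\Lambda)|w-w_*|^2\qquad\text{for all }w .
\end{align*}
By \eqref{eq:C0}, $|w_*|\le C_0\Lambda$. So there is $w\in\mathcal V$ with $|w-w_*|^2\le N\eps\Lambda$.
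Restricting the maximum to $\mathcal V$ therefore loses at most $N\Delta\eps$.

(iii) By \eqref{eq:kLip}, replacing $\Delta k_B(t_j,y,w)$ by $\Delta k_B(t_j,y-\Delta v,w)$ changes the bound by at most $C\Delta\eps$.
Minimizing over $v\in\mathcal V$ proves part 1.

(iv) For part 2, apply the same argument to $-u$, with the lower obstacle $-m$ and the Hamiltonian $-H(t,y,-P)$.
The two kernels become $k_B(-v)$ and $k_A(-w)$. Since $\mathcal V=-\mathcal V$, this exchanges $I_j$ and $S_j$. \qed

\subsection{Proof of Theorem \ref{thm:scheme}}
\label{app:scheme}

\textbf{Proof.}
Put $W^j\coloneqq I_ju_\eps(t_j,\cdot)$. By \eqref{eq:kLip}, $|W^j-u(t_j,\cdot)|\le C\eps$.
For a large constant $C_*$, let $e_j\coloneqq C_*(1+t_j)\eps$. We show by induction that, on the grid,
\begin{align}\label{eq:ind}
u^\eps(t_j,\cdot)-e_j\le U^j\le W^j+e_j .
\end{align}
This holds for $j=0$, and it implies the error bound.
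Assume it for $j$, and fix a node $y$. Omitted arguments of $u,u^\eps,\ell,m$ are $(t_{j+1},y)$.

(i) \emph{The lower inequality.}
If $u\le\ell+C_2\eps$, then $U^{j+1}(y)\ge\ell\ge u^\eps-C_*\eps$.
Otherwise, monotonicity and part 1 of Lemma \ref{lem:step} give
\begin{align*}
(I_jS_jU^j)(y)\ge u^\eps-e_j-C\Delta\eps\ge u^\eps-e_{j+1}.
\end{align*}
Also $m\ge u\ge u^\eps-e_{j+1}$. Hence $U^{j+1}(y)\ge u^\eps-e_{j+1}$.

(ii) \emph{The upper inequality.}
If $u\ge m-(C_2+2RC_1)\eps$, then $U^{j+1}(y)\le m\le W^{j+1}(y)+C_*\eps$.
Otherwise, part 2 of Lemma \ref{lem:step} applies at every point $y-\Delta v$ with $v\in\mathcal V$.
At these points, it states that $S_jW^j\le u_\eps(t_{j+1},\cdot)+C\Delta\eps$. Therefore
\begin{align*}
(I_jS_jU^j)(y)\le(I_ju_\eps(t_{j+1},\cdot))(y)+e_j+C\Delta\eps\le W^{j+1}(y)+e_{j+1}.
\end{align*}
The last step uses \eqref{eq:kLip}, by which $I_j$ and $I_{j+1}$ differ by at most $C\Delta^2\le C\Delta\eps$.
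Also $\ell\le u\le W^{j+1}(y)+e_{j+1}$. This proves \eqref{eq:ind}.

(iii) \emph{Rounding the data.}
Divide the periodic grid into cubes of side $\eps$.
Within each cube, use the kernels of its center, computed within $\eps$.
Round $u_0$, the obstacles, and the numbers $\Delta k_X$ to multiples of $\Delta\eps$.
By \eqref{eq:kLip}, these changes perturb each step by at most $C\Delta\eps$.
Each step is non-expansive in the maximum norm, so the total change is at most $C\eps$.

We use the following standard fact \cite{NY,GLS}.
In fixed dimension, let a convex function on a ball of radius $C$ have a Lipschitz constant that is polynomial in $1/\eps$.
Then a point that minimizes it within $\eps$ can be found with $\tilde O(1)$ function values and operations.
Each kernel entry \eqref{eq:kernel} thus costs $\tilde O(1)$.
There are $O(\eps^{-N})$ cubes and $|\mathcal V|=O((\eps/h)^N)$, so the kernels cost $\tilde O(h^{-N})$ per step.

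(iv) \emph{Applying the operators.}
Consider $I_jW$ on one cube, where $W=S_jU^j$ is the rounded input.
Only the nodes $y'$ in a surrounding cube of side $C\eps$ are involved.
On these nodes, $W$ varies by at most $C\eps$, because it is within $C\eps$ of the Lipschitz function $u(t_j,\cdot)$.
Form the product of Laurent polynomials in $\mathsf X=(\mathsf X_1,\dots,\mathsf X_N)$ and $\mathsf Z$,
\begin{align*}
\Big(\sum_{y'}\mathsf X^{y'/h}\,\mathsf Z^{W(y')/(\Delta\eps)}\Big)\Big(\sum_{v\in\mathcal V}\mathsf X^{\Delta v/h}\,\mathsf Z^{k_A(v)/\eps}\Big).
\end{align*}
All exponents are integers, and no terms cancel.
The least exponent of $\mathsf Z$ that occurs with $\mathsf X^{y/h}$ is $(I_jW)(y)/(\Delta\eps)$.
The exponents of each $\mathsf X_d$ lie in an interval of length $O(\eps/h)$, and those of $\mathsf Z$ in an interval of length $O(1/\Delta)$.
The fast Fourier transform therefore computes the product in $\tilde O((\eps/h)^N/\Delta)$ operations.
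The operator $S_j$ is treated in the same way.
Summing over the cubes and the $1/\Delta$ steps gives $\tilde O(h^{-N}\Delta^{-2})$. \qed

\subsection{Proof of Lemma \ref{lem:cert}}
\label{app:cert}

\textbf{Proof.}
Fix a smooth probability density $\rho$ supported in the unit ball of $\R^{n+2}$, and let $\rho_\eps(Y)=\eps^{-n-2}\rho(Y/\eps)$.

(i) \emph{Part 1.}
Let $\varphi=(u-\lambda)_+$.
At a point of differentiability where $u>\lambda\ge\ell$, \eqref{eq:HJ} gives $\varphi_t+H(Y,D\varphi)\le0$.
Almost everywhere on $\{u\le\lambda\}$, we have $\nabla\varphi=0$.
Thus this inequality holds almost everywhere on $\{\ell\le\lambda\}$.

Put $\phi_i=(\rho_\eps*\varphi)(i)$.
At a target, $u(i)\le\lambda-R\eps$, so $\phi_i=0$.
At an initial node, we use $\int\rho_\eps(i-Y)|Y-Y_0|\,dY\le2\eps$ to get $\phi_i\ge u(Y_0)-\lambda-2R_0\eps$, where $R_0$ is the Lipschitz constant of $u$.
We may assume that $R$ in Section \ref{sec:common} was chosen with $R\ge2R_0$. Then $\phi_i\ge M\eps$, and $\phi$ is admissible.

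The ball of radius $\eps$ around an active node $i$ lies in $\{\ell\le\lambda\}$.
Almost everywhere on this ball, $\nabla\varphi\in\mathcal K_i(R^2\eps)$.
Since this set is convex, it also contains $\nabla(\rho_\eps*\varphi)(i)$.
Finally, $|\nabla^{\nu+1}(\rho_\eps*\varphi)|\le C\eps^{-\nu-1}$.
By \eqref{eq:fd}, this gradient differs from $(\nabla_h\phi)_i$ by at most $C\eps$.

(ii) \emph{Smoothing a certificate.}
Let $\phi$ be a $C_4\eps$-certificate. Extend it periodically in $y$, and by zero to the remaining lattice points. Define
\begin{align*}
\Phi(Y)\coloneqq\sum_i\omega_i(Y)\phi_i,\qquad \omega_i(Y)\coloneqq h^{n+2}\rho_\eps(Y-i)\ge0 .
\end{align*}
Since $h/\eps$ is small, $\sum_i\omega_i(Y)\in[1/2,2]$.
Since $\phi$ is bounded, $|\nabla^{\nu+1}\Phi|\le C\eps^{-\nu-1}$.
The operator $\nabla_h$ is a combination of lattice translations, so it commutes with this convolution. By \eqref{eq:fd},
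\begin{align}\label{eq:commute}
\Big|\nabla\Phi(Y)-\sum_i\omega_i(Y)(\nabla_h\phi)_i\Big|\le C\eps .
\end{align}

(iii) \emph{Part 2.}
Suppose that $u(Y_0)<\lambda-C_5\eps$ for a large constant $C_5$.
Then some control signal has outcome below $\lambda-C_5\eps$.
Write its trajectory as $Y(t)=(t,\mathrm y(t))$, with $t$ decreasing from $1-3\eps$.
Since $d\mathrm y/dt=-F$, for almost every $t$ we have
\begin{align}\label{eq:traj}
P\cdot\frac{d\mathrm y}{dt}\le H(Y(t),P)\qquad\text{for all }P .
\end{align}
The trajectory satisfies $\ell<\lambda-C_5\eps$ up to its terminal point.
In Problem \ref{prob:1}, that point has $t=0$ and $u_0<\lambda-C_5\eps$.
In Problem \ref{prob:2}, it has $m<\lambda-C_5\eps$.

If the terminal point has $t<3\eps$, cut the trajectory at $t=3\eps$.
By Lipschitz continuity, $u_0(\mathrm y(3\eps))<\lambda-(C_5-C)\eps$ in this case; for Problem \ref{prob:2}, we use $u_0=m(0,\cdot)$.
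For large $C_5$, all nodes within $\eps$ of the resulting curve are active, and all nodes within $\eps$ of its end are targets.
So $\Phi=0$ at the end.

By \eqref{eq:traj} and the Lipschitz continuity of $H$, each node with $\omega_i(Y(t))>0$ satisfies
$(\nabla_h\phi)_i\cdot(1,d\mathrm y/dt)\le C(1+C_4)\eps$.
Then \eqref{eq:commute} gives $\frac d{dt}\Phi(Y(t))\le C(1+C_4)\eps$.
Integration yields $\Phi(Y_0)\le C(1+C_4)\eps$, with $C$ independent of $M$.
But $\Phi(Y_0)\ge M\eps/2$. This is a contradiction for $M>2C(1+C_4)$. \qed

\subsection{Proof of Theorem \ref{thm:control}}
\label{app:control}

\textbf{Proof.}
Put $C_4=\sqrt{n+2}\,(2C_3+2)$, and take $M$ from part 2 of Lemma \ref{lem:cert}.
We give a test that either finds a $C_4\eps$-certificate or shows that no $C_3\eps$-certificate exists.
By Lemma \ref{lem:cert}, the first outcome implies $u(Y_0)\ge\lambda-C\eps$, and the second implies $u(Y_0)\le\lambda+C\eps$.
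Bisection in $\lambda$ then finds $u(Y_0)$, and hence $u(1,y_0)$, within $C\eps$ after $O(\log(1/\eps))$ tests.

(i) \emph{Linear constraints.}
If there is no admissible vector, or no active node, the test is immediate.
Otherwise, introduce a variable $\Pi_i\in\mathcal K_i(2C_3\eps)$ for each active node.
For each coordinate $d$, consider the two residuals
\begin{align*}
\pm\big((\nabla_h\phi)_i-\Pi_i\big)_d-C_3\eps .
\end{align*}
There are $\mathsf m=O(h^{-n-2})$ residuals. Each is affine in $(\phi,\Pi)$ and, for admissible $\phi$, bounded in modulus by $\mathsf w=C/h$.
If a $C_3\eps$-certificate exists, they can all be made nonpositive with $\Pi_i\in\mathcal K_i(C_3\eps)$.

(ii) \emph{Minimizing a weighted average.}
Given a probability vector on the residuals, their weighted average is a constant plus a sum of linear functions of the individual variables $\phi_i$ and $\Pi_i$.
Each $\phi_i$ is minimized exactly over its interval.
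If the coefficient of $\Pi_i$ is zero, take $\Pi_i=0$.
Otherwise, let $e$ be the unit vector in the direction of that coefficient. Minimize the convex function
\begin{align*}
e\cdot(\pi,P)+\frac{3R}{C_3\eps}\big(\pi+H(i,P)-C_3\eps\big)_+
\end{align*}
within $\eps$ over $|(\pi,P)|\le R$.
This costs $\tilde O(1)$, by the fact quoted in Appendix \ref{app:scheme}.
Comparison with the origin shows that the penalty term at the result is at most $3R$, so the result lies in $\mathcal K_i(2C_3\eps)$.
Its inner product with $e$ exceeds the minimum over $\mathcal K_i(C_3\eps)$ by at most $\eps$.

The norms of the coefficients of the $\Pi_i$ sum to at most one.
Hence, if the resulting weighted average exceeds $\eps$, no $C_3\eps$-certificate exists, and the test ends.

(iii) \emph{Choosing the weights.}
We use the multiplicative weights rule \cite{AHK}.
For $\mathsf S\ge4\log\mathsf m$ and any vectors $r^1,\dots,r^{\mathsf S}\in[-\mathsf w,\mathsf w]^{\mathsf m}$, it produces probability vectors $\varsigma^s$, each computed from the earlier vectors in $O(\mathsf m)$ additional operations, such that
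\begin{align*}
\max_l\frac1{\mathsf S}\sum_sr^s_l\le\frac1{\mathsf S}\sum_s\varsigma^s\cdot r^s+2\mathsf w\sqrt{\frac{\log\mathsf m}{\mathsf S}} .
\end{align*}
Let $r^s$ be the vector of residuals at the point that step (ii) returns for $\varsigma^s$. Take $\mathsf S=\lceil4\mathsf w^2\eps^{-2}\log\mathsf m\rceil$.
If the test does not end early, every residual at the average of these points is at most $2\eps$.
By convexity, the averaged $\phi$ is admissible and the averaged $\Pi_i$ lie in $\mathcal K_i(2C_3\eps)$.
So the averaged $\phi$ is a $C_4\eps$-certificate.

The cost is $\tilde O(h^{-n-2}\mathsf S)=\tilde O(h^{-n-4}\eps^{-2})$.
Since $h^{-n-4}=\eps^{-n-9/2}$, this is $\tilde O(\eps^{-n-13/2})$. \qed

\subsection{Proof of Theorem \ref{thm:feedback}}
\label{app:feedback}

\textbf{Proof.}
(i) \emph{Choice of $\Gamma$.}
Let $\xi$ be a minimizer for $\Psi^j(y)$, and put $e=y-\xi$.
Compare $\xi$ with the node nearest to $y$.
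Theorem \ref{thm:scheme} gives $|e|^2/(2\Gamma\eps)\le R|e|+C\eps$, with $C$ independent of $\Gamma$.
Fix $\Gamma\ge C_1+2K$ so large that this implies $|e|\le(2R+1)\Gamma\eps$.
Then $|\Psi^j-u(t_j,\cdot)|\le C\eps$ for all $j$.

(ii) \emph{One step.}
Consider a step from $(t_{j+1},y)$ to $(t_j,y')$ at which player A does not stop. Let $\xi,v,\bar v$ be as in the feedback, and let $e=y-\xi$.
During the step, the state stays within $C\eps$ of $\xi$.
Hence, for any control signal of player B, there is $\bar w\in\conv F_B(t_j,\xi,B)$ with
\begin{align*}
|y'-y-\eps(\bar w-\bar v)|\le C\eps^2 .
\end{align*}
For $w\in\mathcal V$, put $\xi'=\xi+\eps(w-v)$, $d=w-\bar w$, and $d_0=v-\bar v$.
Since $U^{j+1}(\xi)\ge(I_jS_jU^j)(\xi)$, formulas \eqref{eq:dist} and \eqref{eq:kLip} give
\begin{align*}
U^j(\xi')\le U^{j+1}(\xi)+\tfrac\eps2|d|^2-\tfrac\eps2|d_0|^2+C\eps^2 .
\end{align*}
Using $\xi'$ in the definition of $\Psi^j(y')$, we obtain
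\begin{align*}
\Psi^j(y')\le\Psi^{j+1}(y)+E(d)-E(d_0)+C\eps^2,\qquad E(d)\coloneqq\frac\eps2|d|^2+\frac{|e+\eps(d_0-d)|^2}{2\Gamma\eps}.
\end{align*}
The quadratic $E$ has Hessian at most $2\eps$ times the identity.
Its minimizer is $d_*=(e/\eps+d_0)/(\Gamma+1)$, and $|d_*|\le2R+2$ by (i).
By the choice of $C_1$, there is $w\in\mathcal V$ with $|w-\bar w-d_*|^2\le N\eps$.
For this $w$, we have $E(d)\le E(d_*)+N\eps^2\le E(d_0)+N\eps^2$.
Thus $\Psi^j(y')\le\Psi^{j+1}(y)+C\eps^2$.

(iii) \emph{The outcome.}
Let $y_0=(x,z)$. There are at most $1/\eps$ steps.
At every sampling time up to the stop, or up to the horizon if there is no stop, we therefore have $\Psi^j\le u(1,y_0)+C\eps$.
By (i), $\ell\le u\le u(1,y_0)+C\eps$ at these times. By Lipschitz continuity, the same holds between them.
This proves the claim for Problem \ref{prob:1}.

In Problem \ref{prob:2}, a stop implies $U^{j+1}(\xi)=m(t_{j+1},\xi)$. Hence $m\le u(1,y_0)+C\eps$ at the current state.
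If there is no stop, the same bound holds at the horizon, where $m=u_0$.
Taking this moment as $\tau$ gives $J(\tau)\le u(1,y_0)+C\eps$. \qed

\end{document}
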